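# On Graphs and Dimensions of Bisubmodular Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando and Fujishige described the faces of a bisubmodular polyhedron and the adjacency of its extreme points by means of signed posets. We ask, for bounded polyhedra, whether the adjacency relation, given as an abstract graph, determines the faces or at least the dimension. It does for matroid polytopes. We show that it determines neither for bisubmodular polytopes, and that for triangle-free graphs the dimension is determined up to a logarithmic factor and no better. The main result is that the largest cube whose graph is the graph of a bisubmodular polytope in $\mathbf R^n$ has dimension $\Theta(n\log n)$. This order is attained by flag matroid polytopes, which we construct from networks of comparators. For every fixed $k$ we also show that the $k$-skeleton of a flag matroid polytope does not determine its dimension up to a constant factor, and that the $k$-skeleton and the dimension together do not determine its face lattice.

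Keywords: bisubmodular polyhedra, flag matroids, graphs of polytopes, Hasse diagrams, comparator networks.

## 1. Introduction

R. Blind and P. Mani-Levitska [7] and G. Kalai [14] proved that two simple polytopes with the same graph have the same face lattice. The same holds for zonotopes, by A. Björner, P. H. Edelman and G. M. Ziegler [5]. It also holds for matroid base polytopes, as G. Pineda-Villavicencio and B. Schröter [18] showed using the work of S. B. Maurer [16]. For general polytopes the graph gives almost no information even about the dimension: M. Joswig and G. M. Ziegler [13] constructed, for every $m\ge4$, a 4-dimensional polytope with the graph of the $m$-cube. See [3] for a survey.

K. Ando and S. Fujishige [1] characterized the faces of a bisubmodular polyhedron, their dimensions, and the adjacency of extreme points. The edges at an extreme point correspond to the arcs of the Hasse diagram of a signed poset, a fact recently used for enumerating extreme points [15]. We examine the reverse direction and ask how much of this structure can be recovered from the adjacency relation alone. We know of no earlier treatment of this question for bisubmodular polytopes or for base polytopes of submodular functions.

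Let $\mu(n)$ be the largest $m$ such that some bisubmodular polytope in $\mathbf R^n$ has the graph of the $m$-cube. Among simple polytopes, zonotopes or matroid polytopes the corresponding number is at most $n$, and among all polytopes it is infinite for $n\ge 4$. We prove that

$$\left(\tfrac1{10}-o(1)\right)n\log_2 n\ \le\ \mu(n)\ \le\ n\log_2(2n). \tag{1.1}$$

The upper bound is a count of extreme points. The lower bound shows that this count has the right order of magnitude, already for flag matroid polytopes.

Section 2 fixes the notation and introduces halving networks. Section 3.1 shows that a polytope with the graph of a $d$-dimensional bisubmodular polytope has dimension at most $d^2$, and at most $d\log_2(2d)$ if the graph is triangle-free. Section 3.2 associates a flag matroid polytope with each halving network, and Section 3.3 proves (1.1). Section 3.4 treats $k$-skeleta for any fixed $k$. In Section 3.5 we show that $2k+2$ is the least dimension in which a bisubmodular polytope can have the $k$-skeleton of one of higher dimension.

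Two ingredients have precedents. Comparator networks were used to describe polytopes by M. X. Goemans [10] and by V. Pilaud and F. Santos [17]. The use of lattice points in convex position to force unique paths comes from F. A. Behrend's construction [4], through W. Hesse [12] and D. Coppersmith and M. Elkin [9]. Our problem is to keep paths unique under all settings of a network of depth $t$ with only $2^{O(t)}$ inputs. We achieve this with one convex lattice polygon for each layer, chosen so that the normal fans of the polygons refine one another.

## 2. Definitions and Preliminaries

### 2.1. Bisubmodular polytopes and their graphs

Let $V$ be a set with $n\ge 1$ elements, and let $\chi_v$ $(v\in V)$ be the unit vectors of $\mathbf R^V$. A *signed set* is a pair $Z=(X,Y)$ of disjoint subsets of $V$, and $\chi_Z$ is the vector equal to $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere. The set $3^V$ of signed sets is ordered by componentwise inclusion $\sqsubseteq$. The componentwise intersection of $Z$ and $Z'$ is $Z\sqcap Z'$, and $Z\sqcup Z'$ is the signed set given by the signs of $\chi_Z+\chi_{Z'}$. Thus

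$$\chi_Z+\chi_{Z'}=\chi_{Z\sqcup Z'}+\chi_{Z\sqcap Z'},\qquad Z\sqcap Z'\sqsubseteq Z\sqcup Z'. \tag{2.1}$$

A function $f:3^V\to\mathbf R$ is *bisubmodular* if $f(Z)+f(Z')\ge f(Z\sqcup Z')+f(Z\sqcap Z')$ for all $Z,Z'$. For such a function with $f(\emptyset,\emptyset)=0$ we call

$$\mathrm P_*(f)=\{x\in\mathbf R^V\mid \langle\chi_Z,x\rangle\le f(Z)\ \ (Z\in3^V)\} \tag{2.2}$$

a *bisubmodular polytope*. These are the bounded bisubmodular polyhedra [1, Theorem 3.2]. Their edges are parallel to vectors $\chi_u$ or $\chi_u\pm\chi_v$ [1, Theorem 3.5].

A *chamber* is the cone generated by the vectors $\chi_Z$ along a maximal chain of $3^V$. The $2^nn!$ chambers cover $\mathbf R^V$. In the interior of a chamber the coordinates are distinct and have a fixed order. The *support function* of a polytope $P$ is $h(w)=\max\{\langle w,x\rangle\mid x\in P\}$. The following is known (cf. [2]).

**Lemma 2.1:** *A nonempty polytope in $\mathbf R^V$ is bisubmodular if and only if its support function is linear on each chamber.*

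(Proof) The "only if" part is the greedy algorithm [1, Section 3.3]. For the converse put $f(Z)=h(\chi_Z)$. Subadditivity of $h$ and (2.1) show that $f$ is bisubmodular, and clearly $P\subseteq\mathrm P_*(f)$. Every $w$ is a nonnegative combination $\sum_i\alpha_i\chi_{Z_i}$ along a chain. Hence $x\in\mathrm P_*(f)$ implies $\langle w,x\rangle\le\sum_i\alpha_if(Z_i)=h(w)$ for all $w$, so that $x\in P$. □

A *flag matroid polytope* is a polytope whose extreme points are coordinate permutations of a single vector and whose edges are parallel to vectors $\chi_u-\chi_v$ (see [8]). It is the base polytope of a submodular function, and in particular it is bisubmodular. Matroid base polytopes are the case of a $\{0,1\}$-vector. Products of flag matroid polytopes are flag matroid polytopes.

The *$k$-skeleton* of a polytope is the poset of its faces of dimension at most $k$, considered up to isomorphism. The 1-skeleton is its *graph*. Throughout, $k\ge1$. A $d$-dimensional polytope is *simple* if each extreme point lies on exactly $d$ edges. We use two facts about arbitrary polytopes.

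**Theorem 2.2** ([6]): *A $d$-dimensional polytope with no triangular 2-dimensional face has at least $2^d$ extreme points.* □

**Theorem 2.3** ([11, 12.2.1]; see also [13, Proposition 7]): *If a $d$-dimensional polytope has the $k$-skeleton of a polytope of larger dimension, then $d\ge2k+2$.* □

### 2.2. Halving networks

Informally, a halving network pairs off its inputs at gates. Each gate sends one of its two inputs to a lower subnetwork and the other to an upper subnetwork, and both subnetworks proceed in the same way. After $t$ layers each input has reached one of $2^t$ levels.

For the precise definition let $\Gamma$ be a nonempty finite set and put

$$W_j=\{0,1,\cdots,2^j-1\}\times\Gamma .$$

A *halving network of depth $t$* is a sequence $\pi=(\pi_0,\cdots,\pi_{t-1})$, where $\pi_j$ is a permutation of $W_j$. For $0\le j\le t$ we define recursively the *settings* $\varepsilon$ of depth $j$, together with a vector $x^\varepsilon\in\mathbf Z^{W_j}$ and a directed graph $D^\varepsilon$ on $W_j$.

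There is one setting of depth $0$. Its vector is zero and its graph has no arcs. A setting of depth $j+1$ is a triple $\varepsilon=(\sigma,\varepsilon_0,\varepsilon_1)$, where $\sigma:W_j\to\{0,1\}$ and $\varepsilon_0,\varepsilon_1$ are settings of depth $j$. Define injections $\iota_0,\iota_1:W_j\to W_{j+1}$ by

$$\iota_0(c,y)=(2c+\sigma(c,y),\,y),\qquad \iota_1(\pi_j(c,y))=(2c+1-\sigma(c,y),\,y). \tag{2.3}$$

Their images partition $W_{j+1}$ into the *lower half* and the *upper half*. Put

$$x^\varepsilon(\iota_i(z))=i\,2^j+x^{\varepsilon_i}(z)\qquad(z\in W_j,\ i=0,1). \tag{2.4}$$

The graph $D^\varepsilon$ consists of $\iota_0(D^{\varepsilon_0})$, $\iota_1(D^{\varepsilon_1})$ and, for each $z\in W_j$, the *cross arc at $z$*, directed from $\iota_0(z)$ to $\iota_1(\pi_j(z))$.

A setting is thus a string of independent bits. We call the positions of these bits *gates*. Each gate $g$ contributes exactly one arc $a_g^\varepsilon$ to $D^\varepsilon$. At depth $t$ we put $V=W_t$, so that $n=2^t|\Gamma|$, and the number of gates is

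$$m=tn/2. \tag{2.5}$$

As in [1], an arc $a$ from $u$ to $v$ has the *boundary* $\partial a=\chi_u-\chi_v$.

**Lemma 2.4:** *The following hold for settings of depth $j$.*

(i) *The vector $x^\varepsilon$ takes each value $0,\cdots,2^j-1$ exactly $|\Gamma|$ times, and it determines $\varepsilon$.*

(ii) *If $D^\varepsilon$ has an arc from $u$ to $v$, then $x^\varepsilon(u)<x^\varepsilon(v)$. In particular $D^\varepsilon$ has no directed cycle.*

(iii) *Let $a_g^\varepsilon$ go from $u$ to $v$, let $\tau$ be the transposition of $u$ and $v$, and let $\varepsilon'$ differ from $\varepsilon$ exactly at $g$. Then $x^{\varepsilon'}=x^\varepsilon\circ\tau$, that is,*

$$x^{\varepsilon'}=x^\varepsilon+(x^\varepsilon(v)-x^\varepsilon(u))\,\partial a_g^\varepsilon. \tag{2.6}$$

*Moreover, for every gate $g'$ the arc $a_{g'}^{\varepsilon'}$ is either $a_{g'}^\varepsilon$ or its image under $\tau$.*

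(Proof) We use induction on the depth. Let $\varepsilon=(\sigma,\varepsilon_0,\varepsilon_1)$ have depth $j+1$. By (2.4) the lower half is the set where $x^\varepsilon<2^j$. Hence $x^\varepsilon$ determines $\sigma$, $x^{\varepsilon_0}$ and $x^{\varepsilon_1}$, and (i) and (ii) follow.

If $g$ is a gate of $\sigma$, changing it replaces each $\iota_i$ by $\tau\circ\iota_i$, which gives (iii). If $g$ is a gate of $\varepsilon_i$, the cross arcs and the other half are unchanged, and (iii) follows from the induction hypothesis for $\varepsilon_i$. □

By a *cycle* of $D^\varepsilon$ we mean a cycle of the underlying undirected graph. We call $\pi$ *$k$-neighborly* if, for every setting $\varepsilon$ of depth $t$, every cycle of $D^\varepsilon$ has more than $k$ arcs in each of its two directions. By Lemma 2.4(ii), $\pi$ is 1-neighborly exactly when each arc of each $D^\varepsilon$ is the only directed path between its ends, i.e., when every $D^\varepsilon$ is a Hasse diagram.

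## 3. Graphs and Dimensions of Bisubmodular Polytopes

### 3.1. Upper bounds

**Lemma 3.1:** *A bisubmodular polytope $P$ of dimension $d\ge1$ has at most $2^dd!$ extreme points, and each lies on at most $d^2$ edges.*

(Proof) Choose $U\subseteq V$ with $|U|=d$ such that the projection to $\mathbf R^U$ is injective on the affine hull of $P$. The support function of the image is the restriction of that of $P$ to $\mathbf R^U$, so the image is bisubmodular by Lemma 2.1. We may therefore assume $n=d$.

By Lemma 2.1 the normal cone of each extreme point contains a chamber, which gives the first bound. There are $d^2$ lines spanned by vectors $\chi_u$ or $\chi_u\pm\chi_v$, and two edges at an extreme point are never parallel. This gives the second. □

**Theorem 3.2:** *Let $P$ be a bisubmodular polytope of dimension $d\ge1$, and let $P'$ be any polytope with the same graph. Then $\dim P'\le d^2$. If the graph is triangle-free, then*

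$$\dim P'\le\log_2(2^dd!)\le d\log_2(2d). \tag{3.1}$$

(Proof) Each extreme point of $P'$ lies on at least $\dim P'$ edges. In the triangle-free case $P'$ has at least $2^{\dim P'}$ extreme points by Theorem 2.2. Both assertions now follow from Lemma 3.1. □

### 3.2. The polytope of a halving network

For a halving network $\pi$ of depth $t$ define

$$P_\pi=\mathrm{conv}\{x^\varepsilon\mid\varepsilon\text{ is a setting of depth }t\}\subseteq\mathbf R^V. \tag{3.2}$$

**Lemma 3.3:** *The polytope $P_\pi$ is a flag matroid polytope with the $2^m$ extreme points $x^\varepsilon$. Its tangent cone at $x^\varepsilon$ is generated by the boundaries of the arcs of $D^\varepsilon$.*

(Proof) Put

$$C^\varepsilon=\{w\mid\langle\partial a,w\rangle\le0\text{ for every arc }a\text{ of }D^\varepsilon\}. \tag{3.3}$$

If $x^\varepsilon$ maximizes $w$ over $P_\pi$, then $w\in C^\varepsilon$ by (2.6) and Lemma 2.4(ii).

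A vector $w$ with distinct coordinates belongs to exactly one $C^\varepsilon$. Indeed, the inequalities for the cross arcs determine $\sigma$, and the remaining inequalities say that $w\circ\iota_i\in C^{\varepsilon_i}$ for $i=0,1$, so that induction applies. Since some $x^\varepsilon$ maximizes $w$, it must be the one with $w\in C^\varepsilon$.

By Lemma 2.4(ii) the cone $C^\varepsilon$ has $x^\varepsilon$ in its interior. The vectors with distinct coordinates are therefore dense in $C^\varepsilon$, and $C^\varepsilon$ is the normal cone of $P_\pi$ at $x^\varepsilon$. As this cone is full-dimensional, $x^\varepsilon$ is an extreme point. Polarity gives the tangent cone, and in particular all edges are parallel to vectors $\chi_u-\chi_v$. Lemma 2.4(i) completes the proof. □

We identify the settings of depth $t$ with the extreme points of the cube $[0,1]^m$.

**Lemma 3.4:** *If $\pi$ is $k$-neighborly, then $P_\pi$ has the $k$-skeleton of the $m$-cube.*

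(Proof) Every cycle of $D^\varepsilon$ has at least $2k+2$ arcs. Hence any set of at most $k+1$ arcs is a forest and has linearly independent boundaries.

For $w\in C^\varepsilon$ let $F(w)$ be the face of $P_\pi$ maximizing $w$, and put

$$J(\varepsilon,w)=\{g\mid\langle\partial a_g^\varepsilon,w\rangle=0\}.$$

By Lemma 3.3 the tangent cone of $F(w)$ at $x^\varepsilon$ is generated by $\partial a_g^\varepsilon$ $(g\in J(\varepsilon,w))$. Therefore $\dim F(w)\le k$ if and only if $|J(\varepsilon,w)|\le k$, and in that case the two numbers are equal.

Suppose that $J=J(\varepsilon,w)$ has at most $k$ elements. We claim that the extreme points of $F(w)$ are exactly

$$\{x^{\varepsilon'}\mid\varepsilon'\text{ agrees with }\varepsilon\text{ outside }J\}. \tag{3.4}$$

If $g\in J$, then $w$ takes the same value at the two ends of $a_g^\varepsilon$. By Lemma 2.4(iii), changing the gate $g$ changes none of the numbers $\langle\partial a_{g'}^\varepsilon,w\rangle$. Repeating this, we find $w\in C^{\varepsilon'}$ and $J(\varepsilon',w)=J$ for every $\varepsilon'$ in (3.4). So these points lie in $F(w)$. The edges of $F(w)$ at such a point $x^{\varepsilon'}$ have the directions $\partial a_g^{\varepsilon'}$ $(g\in J)$, and by (2.6) their other ends again belong to (3.4). The claim follows because the graph of $F(w)$ is connected.

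It remains to show that for any $\varepsilon$ and any set $J$ of at most $k$ gates there is $w\in C^\varepsilon$ with $J(\varepsilon,w)=J$. Contract in $D^\varepsilon$ the forest formed by the arcs of $J$. A loop or a directed cycle in the contracted graph would lift to a cycle of $D^\varepsilon$ in which all arcs outside $J$ have the same direction. This is impossible, since at most $k$ arcs would have the other direction. Hence we may take $w(v)$ to be the position of the image of $v$ in a topological order of the contracted graph.

Thus $\varepsilon\mapsto x^\varepsilon$ matches the faces of dimension at most $k$ of the cube with those of $P_\pi$. □

### 3.3. Cubes of dimension of order $n\log n$

We now construct a 1-neighborly network of depth $t$ with $|\Gamma|=2^{O(t)}$. For $j\ge0$ define

$$\psi_j(c)=\left(2^jc,\ \frac{c(c+1)}2\right)\in\mathbf Z^2\qquad(0\le c<2^j), \tag{3.5}$$

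and let $\Psi_j$ be the set of these $2^j$ distinct points. Define sets $\Sigma_j\subseteq\mathbf Z^2$ by the Minkowski sums

$$\Sigma_0=\{\mathbf 0\},\qquad\Sigma_{j+1}=\Sigma_j+\Psi_j+\Sigma_j, \tag{3.6}$$

and points $T_j(c)\in\Sigma_j$ $(0\le c<2^j)$ by

$$T_0(0)=\mathbf 0,\qquad T_{j+1}(2c)=T_{j+1}(2c+1)=T_j(c)+\psi_j(c)+T_j(c). \tag{3.7}$$

Since $\Psi_j\subseteq[0,4^j)^2$, induction gives

$$\Sigma_j\subseteq[0,4^j)^2. \tag{3.8}$$

For real $\theta$ let $\lambda_\theta$ be the linear function $\lambda_\theta(p_1,p_2)=p_2-\theta p_1$.

**Lemma 3.5:** *Suppose $0\le c<2^j$ and $c<2^j\theta<c+1$. Then $\psi_j(c)$ is the unique minimizer of $\lambda_\theta$ on $\Psi_j$, and $T_j(c)$ is its unique minimizer on $\Sigma_j$.*

(Proof) We have $\lambda_\theta(\psi_j(i)-\psi_j(i-1))=i-2^j\theta$. This is negative for $i\le c$ and positive for $i>c$, which proves the first assertion.

The second is trivial for $j=0$. If $b<2^{j+1}\theta<b+1$, then $c=\lfloor b/2\rfloor$ satisfies $c<2^j\theta<c+1$. By induction the three summands in (3.6) have the unique minimizers $T_j(c)$, $\psi_j(c)$ and $T_j(c)$. Their sum $T_{j+1}(b)$ is then the unique minimizer on $\Sigma_{j+1}$. □

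Fix integers $t\ge1$ and $N\ge4^t$, and let $\Gamma=(\mathbf Z/N\mathbf Z)^2$. Define a network by

$$\delta_j(c)=T_j(c)+\psi_j(c),\qquad\pi_j(c,y)=(c,\ y+\delta_j(c))\qquad(0\le j<t). \tag{3.9}$$

Congruences below are modulo $N$. By (2.3), an element $(b,y)\in W_{j+1}$ with $c=\lfloor b/2\rfloor$ equals $\iota_0(c,y)$ if it is in the lower half, and $\iota_1(c,y+\delta_j(c))$ if it is in the upper half.

**Lemma 3.6:** *Let $\varepsilon$ be a setting of depth $j\le t$ of the network* (3.9). *If $D^\varepsilon$ has a directed path, possibly of length zero, from $(b,y)$ to $(b',y')$, then $y'-y+T_j(b')$ is congruent to a point of $\Sigma_j$.*

(Proof) For depth $0$ we have $y'=y$, and the assertion holds. Consider a path for a setting of depth $j+1$. Put $c=\lfloor b/2\rfloor$, $c'=\lfloor b'/2\rfloor$ and

$$\Delta=y'-y+T_{j+1}(b')=y'-y+\delta_j(c')+T_j(c').$$

All cross arcs go from the lower half to the upper half, so there are three cases.

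(1) The path lies in the lower half. By induction $y'-y+T_j(c')\equiv p$ for some $p\in\Sigma_j$. Hence $\Delta\equiv p+\psi_j(c')+T_j(c')$.

(2) The path lies in the upper half. By induction $y'+\delta_j(c')-y-\delta_j(c)+T_j(c')\equiv q$ for some $q\in\Sigma_j$. Hence $\Delta\equiv T_j(c)+\psi_j(c)+q$.

(3) The path uses exactly one cross arc, say the one at $(c'',y'')$. Applying induction to the parts before and after this arc, we get $p,q\in\Sigma_j$ with

$$p\equiv y''-y+T_j(c''),\qquad q\equiv y'+\delta_j(c')-y''-\delta_j(c'')+T_j(c'). \tag{3.10}$$

Adding these gives

$$\Delta\equiv p+\psi_j(c'')+q. \tag{3.11}$$

In each case $\Delta$ is congruent to a point of $\Sigma_{j+1}$. □

**Lemma 3.7:** *The network* (3.9) *is 1-neighborly.*

(Proof) We show by induction on the depth that each arc of $D^\varepsilon$ is the only directed path between its ends. Let $\varepsilon$ have depth $j+1\le t$. A directed path with both ends in one half stays in that half, so the induction hypothesis covers all arcs other than the cross arcs.

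Consider the cross arc at $(c,y)$ and any directed path from its tail to its head. This path falls under case (3) above, with $c'=c$ and $y'=y$. Thus (3.11) reads

$$T_j(c)+\psi_j(c)+T_j(c)\equiv p+\psi_j(c'')+q. \tag{3.12}$$

Both sides belong to $\Sigma_{j+1}$. By (3.8) and $N\ge4^t$ they are equal in $\mathbf Z^2$.

Apply $\lambda_\theta$ with $\theta=(c+\frac12)/2^j$. By Lemma 3.5 each term on the left is the unique minimizer in its set. Hence $p=q=T_j(c)$ and $c''=c$. The first congruence of (3.10) now gives $y''=y$. The path therefore uses the given cross arc. Since $D^\varepsilon$ has no directed cycle, it consists of that arc alone. □

From Lemmas 3.3, 3.4 and 3.7 and from (2.5) we obtain our main theorem.

**Theorem 3.8:** *Let $t\ge1$ and $N\ge4^t$ be integers, and put $n=2^tN^2$. There is a flag matroid polytope in $\mathbf R^n$, with extreme points in $\{0,\cdots,2^t-1\}^n$, whose graph is that of the cube of dimension $tn/2$.* □

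The grid in this theorem has $2^{tn}$ points, so no polytope with extreme points in it has the graph of a cube of more than twice this dimension.

**Corollary 3.9:** *The function $\mu$ satisfies* (1.1)*, and the lower bound holds already for flag matroid polytopes. Moreover, for arbitrarily large $d$ there are two bisubmodular polytopes with the same triangle-free graph, one of dimension $d$ and the other of dimension at least $\frac1{10}d\log_2d$. Hence* (3.1) *is best possible up to a constant factor, even when $P'$ is bisubmodular.*

(Proof) The upper bound in (1.1) follows from Theorem 3.2. For the lower bound, given $n\ge32$, put

$$t=\left\lfloor\tfrac15\log_2n\right\rfloor,\qquad N=\left\lfloor\sqrt{n/2^t}\right\rfloor .$$

Then $N\ge4^t$ and $n\ge2^tN^2=(1-o(1))n$. Apply Theorem 3.8 and append $n-2^tN^2$ zero coordinates.

For the second assertion take $N=4^t$. Then $n=32^t$ and $m=\frac1{10}n\log_2n$. The cube $[0,1]^m$ is bisubmodular by Lemma 2.1, and it has the graph of $P_\pi$. The dimension $d$ of $P_\pi$ is at most $n$, and it tends to infinity with $t$ by Lemma 3.1. □

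For graphs that contain triangles we do not know whether the bound $d^2$ of Theorem 3.2 can be lowered to $O(d\log d)$ when $P'$ is bisubmodular.

### 3.4. Higher skeleta and face lattices

Knowing the faces up to any fixed dimension still leaves an unbounded ambiguity.

**Theorem 3.10:** *For all integers $k,t\ge1$ there exist $n$ and a flag matroid polytope in $\mathbf R^n$ with the $k$-skeleton of the cube of dimension $tn/2$.*

(Proof) Consider the free group on letters $\gamma_j(c)$ $(0\le j<t,\ 0\le c<2^j)$. Free groups are residually finite, so it has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $2tk2^t$ is the identity. Put

$$\pi_j(c,y)=(c,\ y\gamma_j(c)).$$

By Lemmas 3.3 and 3.4 it suffices to show that $\pi$ is $k$-neighborly. Along each arc of $D^\varepsilon$ the value of $x^\varepsilon$ increases by at least $1$ and at most $2^t-1$. A cycle with at most $k$ arcs in one direction therefore has length at most $k2^t$. We show that there is no cycle so short.

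First, if an arc of a graph of depth $j$ joins $(b,y)$ and $(b',y')$, then $y^{-1}y'$ is represented by a word of length at most $2j$ in the letters $\gamma_i(c)^{\pm1}$ with $i<j$. This follows by induction from (2.3). A cross arc has $y'=y$, an arc of the lower half keeps its word, and an arc of the upper half acquires one letter at each end of its word.

Now suppose that there is a cycle of length $\ell\le k2^t$, and choose it in a graph of least depth $j+1$. It does not lie in one half. So it uses cross arcs at distinct elements $(c_1,y_1),\cdots,(c_{2r},y_{2r})$ of $W_j$ in this cyclic order, joined alternately by paths in the upper and the lower half. Reading indices modulo $2r$, we have

$$y_{2i}\,\gamma_j(c_{2i})=y_{2i-1}\,\gamma_j(c_{2i-1})\,\omega_{2i-1},\qquad y_{2i+1}=y_{2i}\,\omega_{2i}, \tag{3.13}$$

where the $\omega_i$ are reduced words in letters of index less than $j$, of total length at most $2j(\ell-2r)$. Hence the word

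$$\prod_{i=1}^{r}\gamma_j(c_{2i-1})\,\omega_{2i-1}\,\gamma_j(c_{2i})^{-1}\,\omega_{2i} \tag{3.14}$$

is the identity in $\Gamma$, and its length is at most $2t\ell$. If $c_i=c_{i+1}$, then $y_i\ne y_{i+1}$, and $\omega_i$ is nonempty by (3.13). Thus (3.14) is a nonempty reduced word, contrary to the choice of $\Gamma$. □

This argument uses far larger ground sets than Section 3.3. We have not determined whether the order $n\log n$ is attainable for $k\ge2$.

Next we give the dimension as well as the skeleton.

**Theorem 3.11:** *For every $k\ge1$ there are two flag matroid polytopes of dimension $8k+14$ that have the $k$-skeleton of the $(8k+16)$-cube and have nonisomorphic face lattices.*

(Proof) For $r\ge2$ let $R_r\subseteq\mathbf R^{4r}$ be the polytope of the network of depth $2$ with $\Gamma=\mathbf Z/r\mathbf Z$, with $\pi_0$ the identity, and with $\pi_1(c,y)=(c,y+c)$.

In every setting the cross arc at $(0,y)$ is joined by one arc of the lower half to the cross arc at $(1,y)$, and by one arc of the upper half to the cross arc at $(1,y-1)$. So $D^\varepsilon$ is a single cycle of length $4r$, along which the $2r$ cross arcs alternate in direction. By Lemmas 3.3 and 3.4, $R_r$ has dimension $4r-1$ and has the $(r-1)$-skeleton of the $4r$-cube.

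In particular $R_r$ is not simple. All its proper faces are simple, because any proper subset of the arcs of a cycle has linearly independent boundaries.

Put $r=k+1$ and consider $R_r\times R_{r+2}$ and $R_{r+1}\times R_{r+1}$. Both have dimension $8r+6$ and the $k$-skeleton of the $(8r+8)$-cube. A face of a product is simple exactly when both its factors are simple. So the least dimension of a nonsimple face is $4r-1$ in the first product and $4r+3$ in the second. This number depends only on the face lattice. □

The smallest polytope in this proof, $R_2$, is a 7-dimensional flag matroid polytope with the graph of the 8-cube. Its 256 extreme points are permutations of $(0,0,1,1,2,2,3,3)$.

### 3.5. The least ambiguous dimension

Finally we show that the bound of Theorem 2.3 is attained within the class of bisubmodular polytopes. We use the construction of [13, Section 4.1], with cross-polytopes in place of cubes to make it bisubmodular.

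**Theorem 3.12:** *For every $k\ge1$ there are bisubmodular polytopes of dimensions $2k+2$ and $2k+3$ with the same $k$-skeleton. No polytope of dimension less than $2k+2$ has the $k$-skeleton of one of higher dimension.*

(Proof) The second assertion is Theorem 2.3. For the first, let $Q$ be the unit ball of the $\ell_1$-norm in $\mathbf R^{k+1}$, and put

$$P=\mathrm{conv}\big((2Q\times Q)\cup(Q\times2Q)\big),\qquad P'=Q\times Q\times[0,1]. \tag{3.15}$$

For $w=(w',w'')$ write $\alpha=\|w'\|_\infty$ and $\beta=\|w''\|_\infty$. The support function of $P$ is $\alpha+\beta+\max(\alpha,\beta)$, and that of $P'$ at $(w,w_0)$ is $\alpha+\beta+\max(w_0,0)$. Both polytopes are bisubmodular by Lemma 2.1.

If $w'=\mathbf 0$ or $w''=\mathbf 0$, the face of $P$ maximizing $w$ has dimension greater than $k$. Otherwise let $F'$ and $F''$ be the proper faces of $Q$ maximizing $w'$ and $w''$. The face of $P$ maximizing $w$ is then

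(1) $2F'\times F''$ if $\alpha>\beta$,

(2) $F'\times2F''$ if $\alpha<\beta$,

(3) the convex hull of these two sets if $\alpha=\beta$.

In case (3) the affine hulls of the two sets are distinct translates of each other, since $w'$ takes the values $2\alpha$ and $\alpha$ on their first factors. So this face has dimension $\dim F'+\dim F''+1$. By rescaling $w'$, all three cases occur for every pair of nonempty proper faces $F',F''$ of $Q$.

The extreme points of $P$ are therefore $(2p',p'')$ and $(p',2p'')$, where $p',p''$ are extreme points of $Q$. Map them to $(p',p'',0)$ and $(p',p'',1)$, respectively. The faces (1), (2) and (3) correspond to the products of $F'\times F''$ with $\{0\}$, $\{1\}$ and $[0,1]$, which have the same dimensions. These products include all nonempty faces of $P'$ of dimension at most $k$. □
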